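\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[margin = 1.5in]{geometry}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vertices}{vert}
\DeclareMathOperator{\faces}{faces}
\def\cc{{\mathbf{c}}}
\def\ee{{\mathbf{e}}}
\def\pp{{\mathbf{p}}}
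\def\qq{{\mathbf{q}}}
\def\vv{{\mathbf{v}}}
\def\ww{{\mathbf{w}}}
\def\xx{{\mathbf{x}}}
\def\yy{{\mathbf{y}}}
\def\zz{{\mathbf{z}}}
\def\lam{{\boldsymbol{\lambda}}}

\title{A Short Proof of the Product Rule\\ for the Facial Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Pe\~na and Wirth's formula for the facial distance of a product of polytopes, in its full generality. The hard half of the formula becomes a union bound for a random vertex. The proof uses neither distances to affine hulls nor separating hyperplanes.
\end{abstract}

\section{Introduction}

The {\em facial distance} $\Phi(\cC)$ of a polytope $\cC$ measures how close a face can come to the convex hull of the vertices outside it. It equals the {\em pyramidal width} of Lacoste-Julien and Jaggi~\cite{LJ}, as Pe\~na and Rodr\'iguez showed in~\cite{PR}. Its interest comes from the problem
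\[
\min_{\xx\in\cC} f(\xx)
\]
with an $L$-smooth, $\mu$-strongly convex objective. On this problem the Frank-Wolfe algorithm with away steps converges linearly, at a rate governed by $(\mu/L)\cdot\Phi(\cC)^2/\diam(\cC)^2$; see~\cite{LJ,PR}.

Iommazzo et al.~\cite[Theorem 4.5]{IMCWP} determined the Euclidean facial distance of a product of two polytopes. Pe\~na and Wirth~\cite[Theorem 3.1]{PW} extended this to a {\em product rule} that covers any number of factors, a wide class of norms, and the facial distance from a prescribed face. The later article~\cite{DMPW} settles the conjecture posed in~\cite{PW} but does not revisit the product rule, and we know of no proof of the general rule other than the one in~\cite{PW}.

The difficulty lies in bounding the facial distance of the product from below. Following~\cite{IMCWP}, the proof in~\cite{PW} first shows that the facial distance is unchanged when faces are replaced by their affine hulls. Given a face of the product, it then singles out the factors in which that face is proper and chooses an optimal separating functional in each of them. Finally, it rescales and assembles these functionals, using the formula for the dual of a composite norm and the monotonicity of the dual norm.

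The purpose of this note is to replace that route with one elementary inequality, Lemma~\ref{lemma}. It says that a random vertex whose mean is close to a face is likely to belong to that face, and it follows in a few lines from the definition of the facial distance. A vertex of a product misses a face exactly when one of its blocks misses the corresponding factor of that face. The lower bound is therefore a union bound, namely the single display~\eqref{eq.union}.

Several ingredients have antecedents. For the global facial distance, the inequality in Lemma~\ref{lemma} is a consequence of an error bound of Gutman and Pe\~na~\cite[Proposition 1]{GP}; see also the local variant~\cite[Lemma 2]{GP}. They obtain their bound from linear programming duality followed by an augmentation argument, and we do not use it. Our proof of the lemma dilates an extremal configuration about a vertex. A contraction towards a vertex appears in the proofs of~\cite[Lemma 4.3]{IMCWP} and~\cite[Lemma 3.3]{PW}, and extremal segments appear in~\cite[Proposition 1]{PR}. The construction for the easy half of the product rule is the one in~\cite{PW}. The contributions here are the direct proof of the lemma and the reduction to a union bound.

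Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.product} states and proves the product rule. Section~\ref{sec.examples} illustrates the two steps of the lower bound with small examples.

\section{Preliminaries}\label{sec.prelim}

We keep the notation of~\cite{PW}. For a polytope $\cC$ in a normed space $(\R^n,\|\cdot\|)$, the symbol $\vertices(\cC)$ stands for its vertex set and $\faces(\cC)$ for the collection of its nonempty faces, including $\cC$ itself. For a face $G\ne\cC$ put $\cC[G]:=\conv(\vertices(\cC)\setminus G)$.

\begin{definition}[facial distance]\label{def.fd}
If $\cC$ has at least two vertices and $F\in\faces(\cC)$, set
\[
\Phi(F,\cC):=\min\{\|\qq-\pp\| \;|\; G\in\faces(F),\ G\ne\cC,\ \pp\in G,\ \qq\in\cC[G]\}
\]
and $\Phi(\cC):=\Phi(\cC,\cC)$.
\end{definition}

There are finitely many faces, and $G$ and $\cC[G]$ are disjoint compact sets, so the minimum is attained and positive. Whenever we write $\Phi(F,\cC)$ we assume that $\cC$ has at least two vertices. Remark~\ref{rem.points} covers the degenerate case of a single point.

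We use three textbook facts about polytopes; see~\cite{Z}.
\begin{itemize}
\item A face $F$ of $\cC$ is the convex hull of the vertices of $\cC$ lying in $F$, and its faces are the faces of $\cC$ contained in $F$.
\item Every point of a polytope lies in the relative interior of one of its faces.
\item The nonempty faces of a product of polytopes are the products of nonempty faces of the factors. In particular, its vertices are the tuples of vertices.
\end{itemize}

A {\em random vertex} of $\cC$ is a random variable $X$ with values in $\vertices(\cC)$. This is only a convenient language for convex combinations: the points of $\cC[G]$ are the means $\E X$ of the random vertices with $\Pr(X\notin G)=1$.

\section{Products}\label{sec.product}

Give each of $\R^{n_1},\dots,\R^{n_k}$ an arbitrary norm, and give their product the norm
\[
\|(\xx_1,\dots,\xx_k)\|=\vertiii{(\|\xx_1\|,\dots,\|\xx_k\|)}.
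\]
Here $\vertiii{\cdot}$ is a norm on $\R^k$ that is {\em reasonable} in the terminology of~\cite{PW}, meaning that $\vertiii{\yy}\le\vertiii{\zz}$ if $|y_i|\le|z_i|$ for all $i$. Its dual norm is $\vertiii{\cc}^*=\max_{\zz\ne\mathbf{0}}\ip{\cc}{\zz}/\vertiii{\zz}$.

\begin{theorem}[Pe\~na and Wirth {\cite[Theorem 3.1]{PW}}]\label{thm.product}
Let $\cC=\cC_1\times\cdots\times\cC_k$ and $F=F_1\times\cdots\times F_k$, where each $\cC_i\subseteq\R^{n_i}$ is a polytope and $F_i\in\faces(\cC_i)$. With norms as above,
\begin{equation}\label{eq.product}
\frac{1}{\Phi(F,\cC)}=\vertiii{\left(\frac{1}{\Phi(F_1,\cC_1)},\dots,\frac{1}{\Phi(F_k,\cC_k)}\right)}^*.
\end{equation}
\end{theorem}

The proof applies the following inequality to each factor. Note that it allows $G=\cC$.

\begin{lemma}\label{lemma}
Let $\cC$ be a polytope, $F\in\faces(\cC)$, and $G\in\faces(F)$. Every point $\pp\in G$ and every random vertex $X$ of $\cC$ satisfy
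\begin{equation}\label{eq.lemma}
\Pr(X\notin G)\le\frac{\|\E X-\pp\|}{\Phi(F,\cC)}.
\end{equation}
\end{lemma}

\begin{proof}
Call the left side minus the right side the {\em excess}. It is a continuous function of $\pp\in G$ and of the probability vector $\lam=(\Pr(X=\vv))_{\vv\in\vertices(\cC)}$. By compactness, choose $(\pp,\lam)$ with the largest excess, and suppose that this excess is positive. Let $H$ be the face of $G$ that contains $\pp$ in its relative interior.

If $\lambda_{\vv}>0$ for some vertex $\vv\in H$, dilate about $\vv$:
\[
\pp':=(1+\epsilon)\pp-\epsilon\vv,\qquad \lam':=(1+\epsilon)\lam-\epsilon\ee_{\vv},
\]
where $\ee_{\vv}$ is the unit mass at $\vv$. For small $\epsilon>0$ the point $\pp'$ stays in $H\subseteq G$ and $\lam'$ is a probability vector. This change multiplies $\E X-\pp$ by $1+\epsilon$, and it does the same to $\Pr(X\notin G)$ because $\vv\in G$. It thus multiplies the excess by $1+\epsilon$, contradicting maximality.

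Hence $\Pr(X\notin H)=1$, so $H\ne\cC$ and $\E X\in\cC[H]$. Since $\pp\in H\in\faces(F)$, Definition~\ref{def.fd} shows that the right side of~\eqref{eq.lemma} is at least $1$. The excess is then not positive, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.product}]
Put $c_i:=1/\Phi(F_i,\cC_i)$ and $\cc:=(c_1,\dots,c_k)$. We must show that $\Phi(F,\cC)=1/\vertiii{\cc}^*$.

\medskip\noindent
{\em Lower bound.} Let $G,\pp,\qq$ attain $\Phi(F,\cC)$ in Definition~\ref{def.fd}. Then $G=G_1\times\cdots\times G_k$ with $G_i\in\faces(F_i)$, and $\qq=\E X$ for a random vertex $X=(X_1,\dots,X_k)$ of $\cC$ with $\Pr(X\notin G)=1$. Each $X_i$ is a random vertex of $\cC_i$ with mean $\qq_i$. The union bound, Lemma~\ref{lemma}, and the definition of the dual norm give, in this order,
\begin{equation}\label{eq.union}
1\le\sum_{i=1}^k\Pr(X_i\notin G_i)\le\sum_{i=1}^k c_i\|\qq_i-\pp_i\|\le\vertiii{\cc}^*\,\|\qq-\pp\|.
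\end{equation}
Thus $\Phi(F,\cC)=\|\qq-\pp\|\ge1/\vertiii{\cc}^*$.

\medskip\noindent
{\em Upper bound} (as in~\cite{PW}). Now let $G_i,\pp_i,\qq_i$ attain $\Phi(F_i,\cC_i)$ for each $i$, and put $G:=G_1\times\cdots\times G_k$ and $\pp:=(\pp_1,\dots,\pp_k)$. Then $\pp\in G\in\faces(F)$ and $G\ne\cC$. Choose $\zz$ maximizing $\ip{\cc}{\zz}/\vertiii{\zz}$. Taking absolute values of the entries of $\zz$ preserves the denominator and does not decrease the numerator, so we may assume that $\zz\ge\mathbf{0}$ and, after scaling, that $\sum_i c_iz_i=1$. Consider the convex combination
\[
\yy:=\sum_{i=1}^k c_iz_i\,(\pp_1,\dots,\pp_{i-1},\qq_i,\pp_{i+1},\dots,\pp_k).
\]
The $i$-th tuple is a convex combination of vertices of $\cC$ whose $i$-th block is outside $G_i$, so $\yy\in\cC[G]$. The $i$-th block of $\yy-\pp$ is $c_iz_i(\qq_i-\pp_i)$, which has norm $z_i$. Therefore
\[
\Phi(F,\cC)\le\|\yy-\pp\|=\vertiii{\zz}=1/\vertiii{\cc}^*.\qedhere
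\]
\end{proof}

\begin{remark}\label{rem.points}
For a one-point polytope the minimum in Definition~\ref{def.fd} is over the empty set, and the natural convention is $1/\Phi=0$. Identity~\eqref{eq.product} remains true with this convention. If all factors are points, both sides vanish. Otherwise, delete the one-point factors and restrict $\vertiii{\cdot}$ to the remaining coordinates. The left side is unchanged. So is the right side, because setting $z_i=0$ wherever $c_i=0$ preserves $\ip{\cc}{\zz}$ and does not increase $\vertiii{\zz}$.
\end{remark}

\section{Examples}\label{sec.examples}

Neither example is needed for the proof. The first exhibits a random vertex for which every step of~\eqref{eq.union} is tight.

\begin{example}[unit cube]
Let $\cC=[0,1]^n$ with the $\ell_r$ norm, $1\le r\le\infty$. Every factor has facial distance $1$, so Theorem~\ref{thm.product} gives $\Phi(\cC)=n^{1/r-1}$. Take $G=\{\mathbf{0}\}$ and let $X$ be uniform on the standard basis vectors. The events $\{X_i\ne0\}$ are disjoint, each has probability $\E X_i=1/n$, and $\|\E X\|_r=n^{1/r-1}$. All three inequalities in~\eqref{eq.union} are therefore equalities.
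\end{example}

The second example explains why the proof of Lemma~\ref{lemma} passes from $G$ to a smaller face $H$.

\begin{example}[obtuse triangle]
In the Euclidean plane let $\cC$ have vertices $\mathbf{0}$, $\pp=(1,0)$, and $\ww=(2,h)$ with $h>0$. Let $G$ be the edge $[\mathbf{0},\pp]$ and let $X$ be uniform on $\{\mathbf{0},\ww\}$. Then
\[
\Pr(X\notin G)=\frac12,\qquad\|\E X-\pp\|=\frac h2,\qquad\dist(G,\cC[G])=\sqrt{1+h^2}.
\]
Thus~\eqref{eq.lemma} would be false with $\dist(G,\cC[G])$ in the denominator. The face responsible for the short distance is $H=\{\pp\}$, for which $\E X\in\cC[H]$.
\end{example}

\end{document}
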